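# The Price of Fixed-Time Convergence: Exact Sensitivity of Rescaled Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-time stable gradient flows reach a minimizer by a deadline that does not depend on the initialization. We ask how strongly the trajectory depends on the initialization before that deadline. For a flow that descends with speed $\varphi(\|\nabla f\|)$, we find a closed formula for the worst-case Lipschitz constant $K_\varphi$ of the flow map over all convex objectives. The constant does not depend on time, curvature or dimension, and it is already sharp in the plane. For the two-exponent flow studied by Budhraja, Baranwal, Garg and Hota, it equals $\max_i p_i/(2\sqrt{p_i-1})$. The formula yields a trade-off that holds for every choice of $\varphi$: a normalized settling time $\Theta$ forces $K_\varphi^2\ge 1+\Theta^{-2}$, and the coefficient of $\Theta^{-2}$ is optimal. It also gives a sharp tracking bound under arbitrary integrable disturbances. Finally, we show that the forward-Euler discretization of the two-exponent flow has worst-case order exactly $\min\{1,1/(p_1-2)\}$ on smooth convex functions. If the Polyak-Łojasiewicz inequality also holds, the order is one, uniformly in time.

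## 1 Introduction and Related Work

An optimization method used for learning should converge quickly, and it should not magnify small perturbations. The gradient flow (GF) of a convex function has the second property in a strong form: two of its trajectories never move apart. This nonexpansiveness underlies the stability approach to generalization (Hardt, Recht, and Singer 2016) and the optimal error estimates for time discretization (Rulla 1996; Nochetto, Savaré, and Verdi 2000).

Faster flows are obtained by making the speed a nonlinear function of the gradient norm. Examples are the normalized flow of Cortés (2006) and the rescaled flows of Wibisono, Wilson, and Jordan (2016). Garg and Panagou (2021) combined two powers to obtain a flow that is fixed-time stable (FxTS) in the sense of Polyakov (2012). Budhraja et al. (2022) call this flow FxTS-GF, and study its robustness, regret and discretization under the Polyak-Łojasiewicz (PL) inequality.

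These analyses estimate the distance from one trajectory to the optimum. The distance between two trajectories is harder to control. Rescaling destroys the monotonicity of the vector field, and the Jacobian of FxTS-GF blows up at a nondegenerate minimizer, so Grönwall's inequality gives no uniform bound. Accordingly, the closeness results for the Euler scheme in Zhang, Benosman, and Romero (2020), Garg et al. (2023) and Budhraja et al. (2022) assert that some small step size suffices, without giving a rate. Single-power flows are also studied in metric spaces, as $p$-curves of maximal slope. There, Shimoyama (2024) proved uniqueness for $p\ne2$ by a change of time.

In this paper, we determine the sensitivity of the flow for an arbitrary speed law (Theorem 1). We use the same change of time, together with a strengthened form of nonexpansiveness: two GF trajectories can lose their gradient at different times only by moving closer to each other. We then show how much sensitivity fixed-time convergence must cost (Theorem 2), and bound the effect of disturbances (Theorem 3). Lastly, we give an explicit error bound for the Euler scheme and find its exact order (Theorems 4 and 5).

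**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $x^\intercal y$ for the inner product, $|E|$ for the Lebesgue measure of $E\subset\mathbb R$, and $a\vee b=\max\{a,b\}$. The relation $u\asymp v$ means that $u/v$ stays between two positive constants.

## 2 Preliminaries

We consider the minimization of $f:\mathbb R^n\to\mathbb R$. The first assumption holds throughout, and the second is used only where stated.

**Assumption 1.** The function $f$ is convex and continuously differentiable.

**Assumption 2.** The function $f$ has a unique minimizer $x^\star$, and $\frac12\|\nabla f\|^2\ge\mu(f-f(x^\star))$ for some $\mu>0$.

Under Assumption 1, the GF $X'=-\nabla f(X)$ has a unique solution on $[0,\infty)$ from each initial point, and $m(\tau)=\|\nabla f(X(\tau))\|$ is nonincreasing (Brezis 1973).

### Rescaled Gradient Flows and FxTS-GF

A *speed law* is a continuous nondecreasing function $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$, that is positive and locally Lipschitz on $(0,\infty)$. Put $w(s)=s/\varphi(s)$ and consider

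$$\dot x=\mathcal F(x):=-\frac{\nabla f(x)}{w(\|\nabla f(x)\|)},\tag{1}$$

with $\mathcal F=0$ at critical points. FxTS-GF is the case

$$\varphi(s)=c_1s^{a_1}+c_2s^{a_2},\qquad a_i=\frac1{p_i-1},\quad c_i>0,\quad 1<p_2<2<p_1.\tag{2}$$

The field $\mathcal F$ is continuous. Until it meets a critical point, a solution of (1) is a time change of the GF:

$$x(t)=X(\tau),\qquad t=\int_0^\tau w(m(u))\,du.\tag{3}$$

Afterwards it is constant, because $f(x(t))$ cannot increase and $\mathcal F$ vanishes at all minimizers. Solutions are therefore unique and global forward in time, with nonincreasing gradient norm. We denote the flow map by $S_t$.

Under Assumption 2, the quantity $r=\sqrt{2\mu(f(x)-f(x^\star))}$ satisfies $\dot r\le-\mu\varphi(r)$ while it is positive. Hence every trajectory reaches $x^\star$ by the time

$$T_\varphi=\frac1\mu\int_0^\infty\frac{ds}{\varphi(s)},$$

provided this is finite, as it is for (2). The example $f=\frac\mu2\|x\|^2$ shows that no smaller time works.

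The constants that govern sensitivity are

$$\kappa_\varphi^2=\sup_{s>0}\frac{\varphi(s)^2}{2}\int_s^\infty\frac{w'(r)^2}{r}\,dr,\qquad K_\varphi=\sqrt{1+\kappa_\varphi^2}\in[1,\infty].\tag{4}$$

To avoid the singularity of the clock (3), we use the *truncated* law defined by $w_\epsilon(s)=w(s\vee\epsilon)$. Its constant (4) is at most $\kappa_\varphi$. Its trajectory $x_\epsilon$ satisfies (3), with $w_\epsilon$ in place of $w$, for all $t\ge0$. The trajectories $x$ and $x_\epsilon$ coincide until the gradient norm reaches $\epsilon$, and both have speed at most $\varphi(\epsilon)$ afterwards. Thus

$$\|x_\epsilon(t)-x(t)\|\le2t\varphi(\epsilon).\tag{5}$$

## 3 Sensitivity Analysis

We first set up a comparison that covers both GF trajectories and Euler polygons. A *profile* is a nonincreasing function $m:[0,\infty)\to[0,\infty)$. For profiles $m,\tilde m$ and $\theta\ge0$, let

$$A(s)=|\{\tau\in[0,\theta]:m(\tau)>s\}|,\qquad \tilde A(s)=|\{\tau\in[0,\theta]:\tilde m(\tau)>s\}|,$$

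$$D_\theta(m,\tilde m)^2=2\int_0^\infty\big(A(s)-\tilde A(s)\big)^2s\,ds.$$

As a weighted $L^2$ distance, $D_\theta$ obeys the triangle inequality.

We call a Lipschitz curve $X:[0,\infty)\to\mathbb R^n$ a *descent curve* with profile $m$ and locally integrable *defect* $e\ge0$ if the function $F(\tau)=f(X(0))-\int_0^\tau m^2$ satisfies $F\ge f\circ X$ and, for every $v\in\mathbb R^n$,

$$\frac12\frac{d}{d\tau}\|X(\tau)-v\|^2\le f(v)-F(\tau)+e(\tau)\quad\text{a.e.}\tag{6}$$

By convexity, a GF trajectory is a descent curve with profile $\|\nabla f(X)\|$ and zero defect.

**Lemma 1 (Nonexpansiveness with a Remainder).** *Let $X,Y$ be descent curves with profiles $m,\tilde m$ and defects $e,\tilde e$. Then, for every $\theta\ge0$,*

$$\|X(\theta)-Y(\theta)\|^2+D_\theta(m,\tilde m)^2\le\|X(0)-Y(0)\|^2+2\int_0^\theta(e+\tilde e).$$

*Proof.* Divide $[0,\theta]$ into $N$ cells of length $h$. The function $F$ is convex, so its piecewise linear interpolant $F_h$ lies above it. Therefore, on $[0,\theta]$, the curve $X$ is also a descent curve with profile $\sqrt{-F_h'}$ and defect $e+F_h-F$. This replacement changes $A$ by at most $h$, and only on $[0,m(0)]$. Moreover, $F_h\to F$ uniformly as $h\to0$. The same applies to $Y$ and its function $\tilde F$. We may thus assume that both profiles are constant on each cell.

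We advance one curve at a time, always choosing the one with the larger profile. Precisely, list the $2N$ cells of the two curves by their profile values $s_1\ge\dots\ge s_{2N}$, keeping the cells of each curve in their original order. In move $j$, the curve that owns the $j$-th cell traverses it while the other waits. Let $\sigma_j,\tau_j$ be the times of $X,Y$ after $j$ moves, and put

$$d_j=\|X(\sigma_j)-Y(\tau_j)\|,\qquad\Delta_j=\sigma_j-\tau_j,\qquad\Gamma_j=F(\sigma_j)-\tilde F(\tau_j).$$

Whichever curve moves,

$$\Gamma_j-\Gamma_{j-1}=-s_j^2(\Delta_j-\Delta_{j-1}).\tag{7}$$

Integrate (6) over the move, with $v$ equal to the waiting point, and bound $f(v)$ by the corresponding value of $F$ or $\tilde F$. In both cases we get

$$d_j^2-d_{j-1}^2\le-(\Gamma_j+\Gamma_{j-1})(\Delta_j-\Delta_{j-1})+2e_j,\tag{8}$$

where $e_j$ is the integral of the moving curve's defect over the cell.

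Let $V_j=d_j^2+2\Gamma_j\Delta_j$. This is a two-trajectory version of the classical Lyapunov function $\|X-x^\star\|^2+2\tau(f(X)-f(x^\star))$. By (8) and then (7),

$$V_j-V_{j-1}\le(\Gamma_j-\Gamma_{j-1})(\Delta_j+\Delta_{j-1})+2e_j=-s_j^2(\Delta_j^2-\Delta_{j-1}^2)+2e_j.$$

Since $\Delta_0=\Delta_{2N}=0$, summation by parts gives

$$d_{2N}^2+\sum_{j=1}^{2N-1}(s_j^2-s_{j+1}^2)\Delta_j^2\le d_0^2+2\int_0^\theta(e+\tilde e).$$

For $s\in[s_{j+1},s_j)$, the cells with value above $s$ are exactly the first $j$, so $A(s)-\tilde A(s)=\Delta_j$. For all other $s$ the difference is zero. The sum therefore equals $D_\theta(m,\tilde m)^2$. ∎

The remainder $D_\theta$ is the quantity needed to control the change of clock.

**Lemma 2 (Change of Clock).** *Let $\varphi$ be a truncated speed law with $\kappa_\varphi<\infty$. Let $X,Y$ be Lipschitz curves on $[0,\infty)$ whose speeds are bounded a.e. by profiles $m,\tilde m$. If $\int_0^\sigma w(m)=\int_0^\tau w(\tilde m)$, then there is $\theta\ge0$ such that*

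$$\|X(\sigma)-Y(\tau)\|\le\|X(\theta)-Y(\theta)\|+\kappa_\varphi D_\theta(m,\tilde m).$$

*Proof.* By symmetry, assume $\sigma\le\tau$. Put $s=\min\{m(\sigma),\tilde m(\sigma)\}$. Take $\theta=\sigma$ if $\tilde m(\sigma)=s$, and $\theta=\sup\{u\in[\sigma,\tau]:\tilde m(u)\ge s\}$ otherwise. In both cases,

- $m\ge s$ on $(0,\sigma)$ and $m\le s$ on $(\sigma,\theta)$;
- $\tilde m\ge s$ on $(0,\theta)$ and $\tilde m\le s$ on $(\theta,\tau)$.

If $s=0$, then $X(\sigma)=X(\theta)$ and $Y(\theta)=Y(\tau)$, and we are done. Otherwise, the identity $r=\varphi(r)w(r)$ and the monotonicity of $\varphi$ give

$$\|X(\sigma)-X(\theta)\|\le\varphi(s)w(s)(\theta-\sigma),$$

$$\|Y(\theta)-Y(\tau)\|\le\varphi(s)\int_\theta^\tau w(\tilde m)=\varphi(s)\Big(\int_0^\sigma w(m)-\int_0^\theta w(\tilde m)\Big).$$

The two right-hand sides add up to

$$\varphi(s)\int_0^\theta\big(w(m\vee s)-w(\tilde m\vee s)\big)=\varphi(s)\int_s^\infty w'(r)\big(A(r)-\tilde A(r)\big)\,dr,$$

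where we used Fubini's theorem. By the Cauchy–Schwarz inequality and (4), this is at most $\kappa_\varphi D_\theta(m,\tilde m)$. ∎

We can now answer the main question.

**Theorem 1 (Exact Sensitivity).** *Let $\varphi$ be any speed law.*

*(i) Under Assumption 1, $\|S_tx-S_ty\|\le K_\varphi\|x-y\|$ for all $t\ge0$ and $x\neq y$ in $\mathbb R^n$.*

*(ii) For every $t>0$ and $K'<K_\varphi$, there is a strongly convex $f\in C^\infty(\mathbb R^2)$ with Lipschitz gradient such that $\|S_tx-S_ty\|>K'\|x-y\|$ for some $x,y$.*

*Proof.* (i) We may assume $K_\varphi<\infty$ and, by (5), that $\varphi$ is truncated. Let $X,Y$ be the GF trajectories from $x,y$. By (3) and Lemma 2, for some $\theta$,

$$\|S_tx-S_ty\|\le\|X(\theta)-Y(\theta)\|+\kappa_\varphi D_\theta\le K_\varphi\sqrt{\|X(\theta)-Y(\theta)\|^2+D_\theta^2}.$$

By Lemma 1, the square root is at most $\|x-y\|$.

(ii) We construct two nearby orbits, parametrized by the gradient norm $r$, with a prescribed time lag between them. Fix $0<s<R$, a function $\Delta\in C_c^\infty((s,R))$, and numbers $\alpha\in\mathbb R$, $\beta>0$.

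**Step 1: The gradient and the separation.** Define

$$\Gamma(r)=s\alpha-\int_s^ru^2\Delta'(u)\,du,\qquad q(r)=\Big(\beta^2+2\int_s^r\frac{\Gamma(u)^2}{u^3}\,du\Big)^{1/2}.$$

The function $q$ is smooth and positive on some compact interval $I\subset(0,\infty)$ containing $[s,R]$ in its interior. Choose $\vartheta$ with $\vartheta'=-\Gamma/(r^2q)$. Put $\omega=(\cos\vartheta,\sin\vartheta)$, $\omega^\perp=(-\sin\vartheta,\cos\vartheta)$, and

$$g=r\omega,\qquad\zeta=\frac\Gamma r\,\omega+q\,\omega^\perp.$$

Direct computation gives $\zeta^\intercal g'=0$, $\zeta^\intercal g=\Gamma$ and $(\|\zeta\|^2)'=-2\Gamma\Delta'$. Thus $\zeta'$ and $-\Delta'g$ have the same inner products with the linearly independent vectors $g$ and $\zeta$, which shows that $\zeta'=-\Delta'g$. Two integrations by parts give

$$\|\zeta(R)\|^2=\alpha^2+\beta^2+2\int_s^Rr\Delta(r)^2\,dr.\tag{9}$$

**Step 2: The objective.** For $N>0$, define

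$$P(r)=\int_s^re^{Nu}g(u)\,du,\qquad \ell_v(x)=\int_s^ve^{Nu}u^2\,du+g(v)^\intercal(x-P(v)).$$

The function $f_0=\max_{v\in I}\ell_v$ is convex and Lipschitz, and $\partial_v\ell_v(x)=g'(v)^\intercal(x-P(v))$. We claim that, for large $N$ and all $r\in I$, the unique maximizer at $x=P(r)$ is $v=r$.

For $v<r$, the bound $g(v)^\intercal g(u)\le vu$ gives

$$\ell_v(P(r))-\ell_r(P(r))=\int_v^re^{Nu}\big(g(v)^\intercal g(u)-u^2\big)\,du<0.$$

For $v>r$, we have

$$\partial_v\ell_v(P(r))=-\int_r^ve^{Nu}g'(v)^\intercal g(u)\,du.$$

Since $g'(v)^\intercal g(v)=v$, there are $c,C,h>0$, independent of $N$, such that $g'(v)^\intercal g(u)\ge c$ for $|u-v|\le h$ and $g'(v)^\intercal g(u)\ge-C$ on $I^2$. The last integral is therefore positive once $c(1-e^{-Nh})>Ce^{-Nh}$. This proves the claim, and we fix such an $N$.

At $v=r$ we also have $\partial_v^2\ell_v(P(r))=-re^{Nr}<0$. By compactness and the implicit function theorem, the maximizer $v(x)$ is unique and smooth on a neighborhood $U$ of $P([s,R])$. For $x$ near $P(r)$, it is the only zero of $\partial_v\ell_v(x)$ near $r$. Hence $f_0$ is smooth on $U$, with $\nabla f_0(x)=g(v(x))$.

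**Step 3: The two trajectories.** Let $Q=P+\delta\zeta$, with $\delta>0$ small. Because $\zeta^\intercal g'=0$, we have $\nabla f_0(Q(r))=\nabla f_0(P(r))=g(r)$ for $r$ in a neighborhood of $[s,R]$. Also $P'=e^{Nr}g$ and $Q'=(e^{Nr}-\delta\Delta')g$. Both curves are therefore orbits of (1), traversed with $r$ decreasing.

The passage from $r=R$ to $r=s$ takes time $t_0=\int_s^Re^{Nr}w(r)\,dr$ along $P$. Along $Q$ it takes time $t_0+\delta J$, where $J=-\int\Delta'w=\int\Delta w'$. The velocity at $P(s)$ is $-\varphi(s)\omega(s)$, so

$$S_{t_0}Q(R)-S_{t_0}P(R)=\delta\big(\zeta(s)+\varphi(s)J\omega(s)\big)+o(\delta).$$

By (9), the ratio of final to initial distance has a limit, as $\delta\to0$, of at least

$$\frac{\alpha+\varphi(s)\int\Delta w'\,dr}{\big(\alpha^2+\beta^2+2\int r\Delta^2\,dr\big)^{1/2}}.$$

Since $C_c^\infty$ is dense in $L^2$, the supremum of this expression over $\alpha,\beta,\Delta$ is

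$$\Big(1+\frac{\varphi(s)^2}{2}\int_s^R\frac{w'(r)^2}{r}\,dr\Big)^{1/2}.$$

The further supremum over $s$ and $R$ is $K_\varphi$. We may thus fix all parameters so that the ratio exceeds $K'$.

Finally, mollify $f_0$ and add a small positive multiple of $\|x\|^2$. The result is smooth and strongly convex, with Lipschitz gradient. Its gradient approximates $\nabla f_0$ locally uniformly on $U$, where the field (1) of $f_0$ is locally Lipschitz, so the strict inequality persists. Replacing $f$ by $\lambda f(\cdot/\lambda)$, with $\lambda=t/t_0$, moves the example to time $t$. ∎

In particular, $K_\varphi=1$ only when $w$ is constant. Up to a constant factor, plain GF is the only flow of the form (1) that is nonexpansive for all convex objectives.

**Corollary 1 (Sensitivity of FxTS-GF).** *Let $\gamma=\max\{p_1-1,\,1/(p_2-1)\}$. For the law (2), regardless of $c_1$ and $c_2$,*

$$\kappa_\varphi=\frac{\gamma-1}{2\sqrt\gamma},\qquad K_\varphi=\frac{\gamma+1}{2\sqrt\gamma}=\max_{i=1,2}\frac{p_i}{2\sqrt{p_i-1}}.$$

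*Proof.* Let $a(r)=r\varphi'(r)/\varphi(r)$, so that $w'=(1-a)/\varphi$. Then

$$\frac{\varphi(s)^2}{2}\int_s^\infty\frac{w'(r)^2}{r}\,dr=\int_s^\infty\frac{(1-a(r))^2}{4a(r)}\cdot\frac{2\varphi(s)^2\varphi'(r)}{\varphi(r)^3}\,dr.\tag{10}$$

The second factor is a probability density on $[s,\infty)$, giving mass $\varphi(s)^2/\varphi(R)^2$ to $[R,\infty)$. Since $a(r)\in[a_1,a_2]\subset[1/\gamma,\gamma]$, the average (10) is at most $(\gamma-1)^2/(4\gamma)$. As $s\to0$ it tends to $(1-a_1)^2/(4a_1)$, and as $s\to\infty$ it tends to $(1-a_2)^2/(4a_2)$. One of these limits equals the upper bound. ∎

For the exponents $(20,1.98)$ listed in the Rosenbrock experiment of Budhraja et al. (2022), the constant on convex objectives is $10/\sqrt{19}\approx2.29$.

**Remark (Metric spaces).** Lemmas 1 and 2 use the norm only as a distance. Consider a proper lower semicontinuous functional on a complete metric space, and two of its gradient flows in the sense of the evolution variational inequality $\mathrm{EVI}_0$, started at points of finite slope. Along each flow, the slope $m$ is nonincreasing, equals the speed a.e., and satisfies $(f\circ X)'=-m^2$ a.e. (Muratori and Savaré 2020, Theorem 3.5). These flows are thus descent curves with zero defect. Theorem 1(i) therefore holds for their time changes (3), stopped when the slope vanishes or the clock runs out. This covers nonsmooth convex functions on Hilbert spaces. Taking $\varphi(s)=s^{1/(p-1)}$ upgrades the uniqueness theorem of Shimoyama (2024) to a sharp Lipschitz estimate in this setting.

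## 4 Settling Time versus Sensitivity

Multiplying $\varphi$ by a constant changes $T_\varphi$ but not $K_\varphi$, so a comparison requires a unit of time. We normalize by the smallest gain that the flow applies to the gradient:

$$\Theta_\varphi=\Big(\inf_{s>0}\frac{\varphi(s)}s\Big)\int_0^\infty\frac{ds}{\varphi(s)}.$$

This choice is motivated by step-size restrictions, in the spirit of Ushiyama, Sato, and Matsuo (2025). An Euler step of size $\eta$ is a gradient step with learning rate $\eta/w(\|\nabla f\|)$. If this rate is at most $1/L$ for even one value of the gradient norm, then the iteration budget $T_\varphi/\eta$ is at least $\Theta_\varphi L/\mu$.

**Theorem 2 (Price of Fixed-Time Convergence).** *Every speed law with $\int_0^\infty ds/\varphi(s)<\infty$ satisfies*

$$K_\varphi^2\ge1+\Theta_\varphi^{-2}.\tag{11}$$

*Conversely, for each $\Theta>1$, the law $\varphi(s)=\max\{s^{1/\gamma},s^\gamma\}$ with $\gamma=\frac{\Theta+1}{\Theta-1}$ has $\Theta_\varphi=\Theta$ and $K_\varphi^2=1+(\Theta^2-1)^{-1}$. Hence the coefficient of $\Theta_\varphi^{-2}$ in (11) is optimal.*

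*Proof.* Assume $\kappa_\varphi<\infty$. Put $W(u)=w(e^u)$, so that $\int_{\mathbb R}W=\int_0^\infty ds/\varphi(s)$. Define $z\ge0$ by

$$z(u)^2=\frac12\int_u^\infty W'(v)^2e^{-2(v-u)}\,dv.$$

Definition (4) says that $z\le\kappa_\varphi W$. Since $W$ is positive and integrable, it is not eventually constant, so $z>0$. Differentiation gives $W'^2=4z(z-z')$ a.e. Thus $z-z'\ge0$, and the inequality of arithmetic and geometric means yields

$$|W'|\le2z-z'.$$

For $u_1<u<u_2$, it follows that

$$2W(u)-W(u_1)-W(u_2)\le\int_{u_1}^{u_2}|W'|\le2\kappa_\varphi\int_{\mathbb R}W+\kappa_\varphi W(u_1).$$

Let $u_1\to-\infty$ and $u_2\to\infty$ along sequences on which $W\to0$. We obtain $\sup W\le\kappa_\varphi\int_{\mathbb R} W$, which is (11).

For the stated law, $\inf_s\varphi(s)/s=1$ and $\int_0^\infty ds/\varphi=(\gamma+1)/(\gamma-1)=\Theta$. The first factor in the integrand of (10) is constant a.e., and equals $(\gamma-1)^2/(4\gamma)=(\Theta^2-1)^{-1}$. ∎

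The exponent relation imposed by Budhraja et al. (2022) for discretization amounts to $a_1=1-b$ and $a_2=1+b$, with $b\in(0,1)$. In that case $\Theta_\varphi=\pi/b$, and

$$\kappa_\varphi\Theta_\varphi=\frac{\pi}{2\sqrt{1-b}}>\frac\pi2.$$

Taking the maximum of two powers instead of their sum brings this product arbitrarily close to the optimal value $1$.

## 5 Robustness Analysis

Budhraja et al. (2022) consider disturbances that vanish quadratically at $x^\star$. For convex objectives, Theorem 1 controls the whole trajectory under disturbances with no such structure. The argument is the standard error formula for Lipschitz semigroups (Bressan 2000).

**Theorem 3 (Sharp Disturbance Gain).** *Let Assumption 1 hold and $K_\varphi<\infty$. Let $y$ be a locally absolutely continuous solution of $\dot y=\mathcal F(y)+\varepsilon(t)$, with $\varepsilon$ locally integrable. Then*

$$\|y(t)-S_ty(0)\|\le K_\varphi\int_0^t\|\varepsilon(u)\|\,du,$$

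*and no smaller constant works for all $f$. If Assumption 2 also holds and $t\ge T_\varphi$, then*

$$\|y(t)-x^\star\|\le K_\varphi\int_{t-T_\varphi}^t\|\varepsilon(u)\|\,du.$$

*Proof.* Let $H(u)=S_{t-u}y(u)$. For $0\le u<u+h\le t$, Theorem 1 gives

$$\|H(u+h)-H(u)\|\le K_\varphi\|y(u+h)-S_hy(u)\|.$$

Since $\|S_hy(u)-y(u)\|\le h\|\mathcal F(y(u))\|$, the curve $H$ is absolutely continuous. Dividing by $h$ and letting $h\to0$ shows that $\|H'\|\le K_\varphi\|\varepsilon\|$ a.e. Integration over $[0,t]$ gives the first bound. Integration over $[t-T_\varphi,t]$ gives the second, because $H(t-T_\varphi)=x^\star$.

For optimality, take the two points of Theorem 1(ii). Let $y$ travel from the first to the second at constant velocity in time $h$, and then follow (1). As $h\to0$, the integral of $\|\varepsilon\|$ tends to the distance between the points, and $\|y(t)-S_ty(0)\|$ tends to the distance between their images. ∎

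## 6 Discretization of FxTS-GF

In this section, $\varphi$ is the law (2) and $\gamma$ is as in Corollary 1. We study the forward-Euler scheme

$$x_{k+1}=x_k+\eta\mathcal F(x_k).\tag{12}$$

Following an idea of Nochetto, Savaré, and Verdi (2000), we view its polygon as an approximate solution of (6).

**Theorem 4 (Explicit Consistency).** *Let $f$ be convex with $L$-Lipschitz gradient. Let $G>0$ satisfy $\|\nabla f(x_0)\|\le G$, and let $0<\eta\le w(G)/L$. Denote by $s_\eta\in(0,G]$ the smallest positive solution of $w(s)=\eta L$. Then, for all $k\ge0$,*

$$\|x_k-S_{k\eta}x_0\|\le\gamma^{3/2}\eta\,\varphi(G)+2k\eta\,\varphi(s_\eta).\tag{13}$$

*Under Assumption 2, the last term can be replaced by $2s_\eta/\mu$. In particular, $\|x_k-x^\star\|\le\gamma^{3/2}\eta\,\varphi(G)+2s_\eta/\mu$ for all $k\ge T_\varphi/\eta$.*

*Proof.* Write $g_j=\nabla f(x_j)$ and $m_j=\|g_j\|$. When $m_j>0$, put $h_j=\eta/w(m_j)$, so that $x_{j+1}=x_j-h_jg_j$. Let $k_0\le\infty$ be the first index with $m_{k_0}<s_\eta$. Since $1/w$ is a convex function of $\log s$, we have $w\ge\eta L$ on $[s_\eta,G]$.

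**Case 1: $k\le k_0$.** Suppose $m_j\in[s_\eta,G]$, so that $h_j\le1/L$. The standard inequalities for smooth convex functions (Nesterov 2004, Theorem 2.1.5) give

$$h_jm_j^2\ge f(x_j)-f(x_{j+1})\ge h_jg_{j+1}^\intercal g_j+\frac{\|g_j-g_{j+1}\|^2}{2L}\ge\frac{h_j}2(m_j^2+m_{j+1}^2).$$

Define $\nu_j\ge0$ by $h_j\nu_j^2=f(x_j)-f(x_{j+1})$. By induction, for all $j<k$ we have $m_j\in[s_\eta,G]$ and

$$m_{j+1}\le\nu_j\le m_j,\qquad m_j^2-\nu_j^2\le\tfrac12(m_j^2-m_{j+1}^2).\tag{14}$$

Let $r=m_{j+1}/m_j$. Then $\varphi(m_{j+1})\le r^{1/\gamma}\varphi(m_j)$, and Bernoulli's inequality gives $1-r^2\le\gamma(1-r^{2/\gamma})$. Since $h_jm_j=\eta\varphi(m_j)$, we obtain

$$\rho^2:=\sum_{j<k}h_j^2(m_j^2-\nu_j^2)\le\frac{\gamma\eta^2}{2}\sum_{j<k}\big(\varphi(m_j)^2-\varphi(m_{j+1})^2\big)\le\gamma\eta^2\varphi(G)^2.\tag{15}$$

Set $\theta_j=\sum_{i<j}h_i$. On $[\theta_j,\theta_{j+1})$, for $j<k$, define

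$$Z(\tau)=x_j-(\tau-\theta_j)g_j,\qquad\nu(\tau)=\nu_j,\qquad\bar m(\tau)=m_j.$$

For $\tau\ge\theta_k$, let $Z$ follow the GF from $x_k$, and let $\nu=\bar m=\|\nabla f(Z)\|$. By (14), $\nu$ and $\bar m$ are profiles. The speed of $Z$ is $\bar m$.

The function $F=f(x_0)-\int_0^\tau\nu^2$ interpolates the values $f(x_j)$ linearly up to time $\theta_k$, and equals $f\circ Z$ afterwards. Hence $F\ge f\circ Z$ by convexity. On the $j$-th segment,

$$\frac12\frac d{d\tau}\|Z-v\|^2=g_j^\intercal(v-x_j)+(\tau-\theta_j)m_j^2\le f(v)-F(\tau)+(\tau-\theta_j)(m_j^2-\nu_j^2).$$

So $Z$ is a descent curve with profile $\nu$ and a defect of total integral $\rho^2/2$. Let $X$ be the GF from $x_0$, with profile $m$. Lemma 1 gives, for every $\theta$,

$$\|X(\theta)-Z(\theta)\|^2+D_\theta(m,\nu)^2\le\rho^2.$$

The functions $A$ associated with $\nu$ and $\bar m$ differ only on the disjoint intervals $[\nu_j,m_j)$, and there by at most $h_j$. Therefore $D_\theta(\nu,\bar m)\le\rho$.

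For $\epsilon\le s_\eta$ we have $\int_0^{\theta_k}w_\epsilon(\bar m)=k\eta$. Lemma 2 now yields, for some $\theta$,

$$\|x_\epsilon(k\eta)-x_k\|\le\|X(\theta)-Z(\theta)\|+\kappa_\varphi D_\theta(m,\nu)+\kappa_\varphi D_\theta(\nu,\bar m)\le(K_\varphi+\kappa_\varphi)\rho.$$

By Corollary 1, $K_\varphi+\kappa_\varphi=\sqrt\gamma$. Letting $\epsilon\to0$ and using (15), we get

$$\|x_k-S_{k\eta}x_0\|\le\gamma\eta\,\varphi(G).\tag{16}$$

**Case 2: $k>k_0$.** If $m_j>0$, the cocoercivity inequality $\|g_{j+1}-g_j\|^2\le-Lh_j(g_{j+1}-g_j)^\intercal g_j$ can be written as

$$\big\|g_{j+1}-(1-\tfrac12Lh_j)g_j\big\|\le\tfrac12Lh_jm_j.$$

It follows that $m_{j+1}\le\max\{m_j,\eta L\varphi(m_j)\}$, and this also holds when $m_j=0$. As $\eta L\varphi(s_\eta)=s_\eta$, we have $m_j\le s_\eta$ for all $j\ge k_0$.

Thus, starting from $x_{k_0}$, both the scheme and the flow have gradient norm at most $s_\eta$ and speed at most $\varphi(s_\eta)$. This gives

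$$\|x_k-S_{(k-k_0)\eta}x_{k_0}\|\le2k\eta\,\varphi(s_\eta).$$

Under Assumption 2, we have $\|x-x^\star\|\le\|\nabla f(x)\|/\mu$ (Karimi, Nutini, and Schmidt 2016, Theorem 2), so this distance is also at most $2s_\eta/\mu$. Finally, Theorem 1, (16) and $K_\varphi\le\sqrt\gamma$ give

$$\|S_{(k-k_0)\eta}x_{k_0}-S_{k\eta}x_0\|\le\gamma^{3/2}\eta\,\varphi(G).$$

The triangle inequality completes the proof. ∎

No relation between $p_1$ and $p_2$ is needed. With $G=\|\nabla f(x_0)\|$, the first term of (13) is a fixed multiple of the length of the first step. The second term reflects oscillation at small gradients, and it cannot be removed.

**Theorem 5 (Exact Order).** *Fix $L,G,t>0$ and $n\ge2$. Let $\mathcal E(\eta)$ be the supremum of $\|x_k-S_{k\eta}x_0\|$ over $k\le t/\eta$, convex $f$ with $L$-Lipschitz gradient, and $x_0$ with $\|\nabla f(x_0)\|\le G$. As $\eta\to0$,*

$$\mathcal E(\eta)\asymp\eta^{\min\{1,\;1/(p_1-2)\}}.$$

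*If $f$ is also required to satisfy Assumption 2 with a fixed $\mu\le L$, then the supremum over all $k\ge0$ is $\asymp\eta$.*

*Proof.* As $s\to0$, we have $w(s)\sim s^{1-a_1}/c_1$. Therefore

$$s_\eta\asymp\eta^{(p_1-1)/(p_1-2)}=o(\eta),\qquad\varphi(s_\eta)\asymp\eta^{1/(p_1-2)}.$$

Both upper bounds now follow from Theorem 4.

For a lower bound of order $\eta$ in both classes, take $f=\frac L2\|x\|^2$ and $\|x_0\|=G/L$. The motion is radial. For a sufficiently small fixed time $t_1\le t$, the radius $r$ of both the flow and the scheme stays in $[G/(2L),G/L]$. On this interval, the speed $\varphi(Lr)$ and its derivative lie between positive constants. The flow therefore needs time at least $\eta+c\eta^2$ to cover each Euler step, with $c>0$ independent of $\eta$. After $\lfloor t_1/\eta\rfloor$ steps, it lags by a distance of at least a constant times $\eta$.

For the other lower bound, let $s=s_{\eta/2}$, so that $w(s)=\eta L/2$. In the first two coordinates $\xi_1,\xi_2$, take

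$$f=\frac L2\xi_1^2+\frac s2\xi_2,\qquad\xi_1(0)=\frac{\sqrt3\,s}{2L}.$$

The initial gradient norm is $s$, which is at most $G$ for small $\eta$. The scheme has learning rate exactly $2/L$. Each step flips the sign of $\xi_1$, preserves the gradient norm, and lowers $\xi_2$ by $\eta\varphi(s)/2$.

Along the flow, the gradient norm stays in $[s/2,s]$, where $w\le w(s)$. Hence $\xi_2$ decreases at rate at least $\varphi(s)/2$, and $\xi_1(u)\le\xi_1(0)e^{-2u/\eta}$. For $u\ge\eta$, the gradient norm is thus at most $s(\frac14+\frac34e^{-4})^{1/2}<0.6s$. By the asymptotics of $w$, we then have $w\le\lambda w(s)$ for all small $\eta$, with a constant $\lambda<1$. The two values of $\xi_2$ at time $k\eta$ differ by at least

$$(k-1)\eta\,(\lambda^{-1}-1)\,\varphi(s)/2.$$

For $k=\lfloor t/\eta\rfloor$, this is $\asymp\eta^{1/(p_1-2)}$. ∎

On smooth convex functions, the scheme (12) is therefore first-order accurate in the worst case exactly when $p_1\le3$. For $p_1=20$, its order is $1/18$.

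## 7 Conclusion

We determined exactly how much a rescaled gradient flow can separate two initializations on a convex objective. For FxTS-GF, the answer is a finite constant that depends only on the two exponents. Some separation is unavoidable for every fixed-time speed law, and the maximum of two powers asymptotically minimizes it as the normalized settling time grows. The same comparison gives the sharp disturbance gain and the exact order of the Euler scheme. The arguments rely on convexity, and they do not cover nonconvex PL objectives or flows with momentum.
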